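# Barrier Functions and Linear Programming Formulations in Which Most Bounded Variables Do Not Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund and Todd showed that path-following with either of two separable barrier functions reduces the duality gap by a fixed factor in $O(\sqrt p)$ iterations, where $p$ is the number of bounded variables. We ask whether all of these variables must be counted. Given a well-centered starting point, we show that two-sided variables lying at the midpoints of their intervals in some optimal solution can be left out of the count.

This separates the barrier parameter of a formulation from its size. Let $f$ be convex and piecewise linear on $[0,N]$, where $N$ is a power of two, with integer breakpoints and slopes in $\{0,\dots,N\}$. We give a linear formulation of its truncated epigraph on which the ordinary logarithmic barrier induces a barrier with parameter $O(\log N)$. For some such $f$, every formulation has $\Omega(\sqrt{N/\log N})$ bounded variables. Our bound is optimal within a factor $O(\log\log N)$ whenever $f$ has $N^{\Omega(1)}$ pieces.

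In the opposite direction, every bounded formulation of the perfect matching polytope on $n$ nodes, whatever its size, has parameter $2^{\Omega(n)}$ for both barriers. This strengthens Rothvoss's lower bound on size.

**Key words:** linear programming, barrier functions, interior-point algorithms, extended formulations, self-concordance.

## 1 Introduction

We consider linear programs of the form

$$(P)\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u,$$

where any component of $\ell$ or $u$ may be infinite. Freund and Todd [7] observed that a variable with two finite bounds costs a path-following algorithm no more than a variable with one. Their iteration bound therefore involves the number $p$ of bounded variables, and not the number of inequalities.

Their barriers have another feature: for a two-sided variable, the derivative vanishes at the midpoint of the interval. This suggests a question. *Can a linear program be written so that nearly all of its bounded variables cost nothing, even when no formulation with few bounded variables exists?*

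We show that it can, and that the saving can be exponential. First, $p$ can be replaced by a constant multiple of the *weight* of an optimal solution, to which a variable at its midpoint contributes zero. We then represent a convex piecewise-linear function by a binary tree of two-sided variables. Each point of the graph needs only logarithmically many of them to leave their midpoints, although which ones depends on the point.

Until now, the way to obtain a small parameter from a linear formulation has been to make the formulation small. Ben-Tal and Nemirovski [2] did so for regular polygons, with logarithmically many inequalities. For arbitrary $K$-gons, Shitov [14] obtained $O(K^{2/3})$ inequalities. Fiorini, Rothvoß and Tiwary [6] showed that $\Omega(\sqrt{K/\log K})$ can be necessary even with small integer coordinates. For their polygons our parameter is $O(\log K)$, exponentially below anything that a bound on size could give. The aim resembles that of Vielma and Nemhauser [16], who use many continuous variables to keep the number of binary variables logarithmic.

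It follows that lower bounds on size do not by themselves limit the barrier parameter. For example, Rothvoss's theorem [13] leaves open whether some enormous formulation of the perfect matching polytope has a polynomial parameter. We prove that none does. Earlier lower bounds for the logarithmic barrier, such as those of Deza, Nematollahi and Terlaky [3] and Allamigeon et al. [1], concern specially constructed linear programs. Ours applies to all bounded formulations of one polytope.

Throughout, the barrier is fixed and the formulation is chosen. If the barrier may be changed, every polygon has one with parameter 2 [9, 10], and Lee and Sidford [8] obtain iteration bounds governed by the rank of the constraints, up to logarithmic factors. We do not claim to solve piecewise-linear programs faster than these methods.

Section 2 gives the refined iteration bound, and Section 3 defines the parameter of a formulation. Section 4 treats piecewise-linear functions and Section 5 treats matchings. Section 6 contains concluding remarks. Two longer proofs are in the Appendix.

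**Notation.** The Euclidean norm is $\|\cdot\|$, the length of an interval $I$ is $|I|$, and the relative interior of $Q$ is $\operatorname{ri}Q$. The extension complexity $\operatorname{xc}(Q)$ is the least number of inequalities in a linear system that projects onto $Q$.

## 2 Counting bounded variables along the central trajectory

### 2.1 Assumptions, barriers and weights

Let $F$ be the feasible region of $(P)$, and let $F^0=\{x\in F:\ell<x<u\}$. As in [7], we assume that $F^0$ is nonempty, that the optimal set is nonempty and bounded, and that $A$ has full row rank.

For a two-sided variable, put $\xi_j=(2x_j-\ell_j-u_j)/(u_j-\ell_j)\in[-1,1]$. Up to additive constants, the two barriers of [7] for such a variable are

$$\bar\psi=-\ln(1-\xi_j^2)\qquad\text{and}\qquad\tilde\psi=-|\xi_j|-\ln(1-|\xi_j|).$$

The first is the ordinary logarithmic barrier, and the second originates with Nesterov (see [7]). A one-sided variable contributes minus the logarithm of its slack, and a free variable contributes nothing. We write $\Psi=\sum_j\psi_j(x_j)$ for the sum. All results hold for both choices.

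Let $t_k(x)$ be the slack in the $k$th finite bound. Then $\psi_j''$ is the sum (for $\bar\psi$) or the maximum (for $\tilde\psi$) of $t_k^{-2}$ over the bounds of $x_j$. Define

$$\|d\|_x^2=\sum_j\psi_j''(x_j)d_j^2,\qquad (\|s\|_x^*)^2=\sum_{x_j\text{ bounded}}\frac{s_j^2}{\psi_j''(x_j)},\qquad\gamma(x)=\|\nabla\Psi(x)\|_x^*.$$

The dual norm is applied only to vectors that vanish on the free variables.

**Definition 2.1** If $p_1$ is the number of one-sided variables, the *weight* of $x\in F$ is

$$w(x)=p_1+\sum_{x_j\text{ two-sided}}\xi_j^2.$$

The least weight of an optimal solution is denoted by $w^*$.

Thus $w(x)\le p$, and variables at their midpoints contribute nothing.

**Lemma 2.1** *For $x\in F^0$ and $x'\in F$,*

$$\gamma(x)^2\le2w(x)\qquad\text{and}\qquad\nabla\Psi(x)^T(x'-x)\le\tfrac52w(x')-\tfrac12w(x).\tag{2.1}$$

**Proof:** We argue one variable at a time. A one-sided variable contributes 1 to $\gamma^2$. It contributes $1-t_k(x')/t_k(x)\le1$ to $\nabla\Psi(x)^T(x'-x)$.

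For a two-sided variable, work in the coordinate $\xi$ and put $a=|\xi|$, $a'=|\xi'|$. Its contribution to $\gamma^2$ is $2a^2/(1+a^2)$ for $\bar\psi$ and $a^2$ for $\tilde\psi$. In both cases $\psi'(\xi)=\kappa\xi/(1-a)$ with $1\le\kappa\le2$, so

$$\psi'(\xi)(\xi'-\xi)\le\kappa a\,\frac{a'-a}{1-a}.$$

If $a'\le a$, the right side is at most $a(a'-a)\le(a'^2-a^2)/2$. If $a'>a$, then $(a'-a)/(1-a)\le a'$, so it is at most $2a'^2\le\frac52a'^2-\frac12a^2$. □

Let $x(\mu)$ minimize $c^Tx+\mu\Psi(x)$ over $F^0$.

**Theorem 2.1** *For every $\mu>0$, we have $w(x(\mu))\le5w^*$.*

**Proof:** Let $x^*$ be an optimal solution of weight $w^*$. The optimality conditions for $x(\mu)$ give

$$\nabla\Psi(x(\mu))^T(x^*-x(\mu))=c^T(x(\mu)-x^*)/\mu\ge0.$$

Now apply (2.1). □

This is a pointwise estimate. It is related to the bounds of Nesterov and Nemirovski [11] on the length of a central path in terms of the increase of the barrier along it.

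### 2.2 The trajectory-following algorithm

A point $x\in F^0$ is *$\delta$-close* to $x(\mu)$ if some $s=c-A^Ty$ vanishes on the free variables and satisfies $\|s/\mu+\nabla\Psi(x)\|_x^*\le\delta$. We use two results of [7] (Theorems 2.5 and 3.1 there). Suppose $x$ is $\frac12$-close to $x(\mu)$. Then:

a) $x$ yields a dual feasible solution with duality gap at most $\mu(p+\sqrt p/2)$;

b) the Newton step for $c^Tx+\mu\Psi(x)$ subject to $Ax=b$ has $\|\cdot\|_x$-norm at most $\frac12$, and leads to a point of $F^0$ that is $\frac14$-close to $x(\mu)$.

We change the algorithm of [7] only by replacing $\sqrt p$ with the observed value of $\gamma$. Given $(x^i,\mu^i)$, obtain $x^{i+1}$ by a Newton step and set

$$\mu^{i+1}=\rho\mu^i,\qquad\rho=1-\frac1{2+4\gamma(x^{i+1})}.\tag{2.2}$$

The algorithm does not need to know $w^*$.

**Theorem 2.2** *If $x^0$ is $\frac12$-close to $x(\mu^0)$, then every $x^i$ is $\frac12$-close to $x(\mu^i)$, and*

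$$\mu^i\le\mu^0\exp\left(-\frac{i}{4+13\sqrt{w^*}}\right).$$

**Proof:** Write $x=x^{i+1}$ and $\mu=\mu^i$, and let $s$ show that $x$ is $\frac14$-close to $x(\mu)$. Then

$$\|s/(\rho\mu)+\nabla\Psi(x)\|_x^*\le\frac1{4\rho}+\Big(\frac1\rho-1\Big)\gamma(x)=\frac12.$$

This proves the first claim by induction.

Next put $d=x(\mu)-x$ and $r=\|d\|_x$. For a bounded variable, $(\psi_j'')^{-1/2}$ is 1-Lipschitz, so $\|d\|_{x+\tau d}\ge r/(1+\tau r)$ for $0\le\tau\le1$. Squaring and integrating gives

$$\frac{r^2}{1+r}\le(\nabla\Psi(x(\mu))-\nabla\Psi(x))^Td=-(s/\mu+\nabla\Psi(x))^Td\le\frac r4.$$

Hence $r\le\frac13$. In the coordinate $\xi$ we have $\psi''\ge1$, so Theorem 2.1 gives $\sqrt{w(x)}\le\sqrt{5w^*}+\frac13$. By (2.1), $2+4\gamma(x)\le4+13\sqrt{w^*}$. □

## 3 Formulations and their barrier parameters

### 3.1 The induced barrier

Let $Q$ be a polytope of positive dimension. A *formulation* of $Q$ is a system $Ax=b$, $\ell\le x\le u$, with $F$ bounded and $F^0$ nonempty, together with a linear map $\pi$ such that $\pi(F)=Q$. We place no restriction on its size or its coefficients. Boundedness is already forced by the assumptions of Section 2.1 when the objective depends only on $\pi x$.

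For $z\in\operatorname{ri}Q$, let $\hat x(z)$ minimize $\Psi$ over $\{x\in F^0:\pi x=z\}$, and put $\Phi(z)=\Psi(\hat x(z))$. If the objective and any additional equations involve only $\pi x$, the central trajectory is the image under $\hat x$ of the trajectory defined by $\Phi$. So $\Phi$ is the barrier that the formulation induces on $Q$.

Since $F$ is bounded, $\nabla^2\Psi$ is positive definite on the null space of $A$. By the implicit function theorem, $\hat x$ is $C^1$ and $\Phi$ is $C^2$. For a direction $v$ and $d=D\hat x(z)v$,

$$D\Phi(z)[v]=\nabla\Psi(\hat x(z))^Td,\qquad D^2\Phi(z)[v,v]=\|d\|_{\hat x(z)}^2.\tag{3.1}$$

**Definition 3.1** The *parameter* $\vartheta$ of the formulation is the least constant such that $(D\Phi(z)[v])^2\le\vartheta\,D^2\Phi(z)[v,v]$ for all $z$ and $v$. Its *weight* is

$$W=\max_{z\in Q}\ \min\{w(x):x\in F,\ \pi x=z\}.$$

Thus $\vartheta$ is the usual barrier parameter of $\Phi$ [10]. The analysis in [7] gives $\vartheta\le p$.

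**Proposition 3.1** $\vartheta\le10W$.

**Proof:** If $x'\in F$ and $\pi x'=z$, then $\nabla\Psi(\hat x(z))^T(x'-\hat x(z))=0$. By (2.1), $w(\hat x(z))\le5W$ and so $\gamma(\hat x(z))^2\le10W$. Now use (3.1) and the Cauchy–Schwarz inequality. □

### 3.2 Bounds that are tight over a vertex

Our lower bounds use two standard facts. First, $\exp(-\Phi/\vartheta)$ is positive and concave. Hence, for $z\in Q$, $z^0\in\operatorname{ri}Q$ and $0<\epsilon<1$,

$$\Phi((1-\epsilon)z+\epsilon z^0)\le\Phi(z^0)+\vartheta\ln(1/\epsilon).\tag{3.2}$$

Second, let $s$ be an affine function whose minimum on $Q$ is zero. By linear programming duality, there are multipliers $T_k\ge0$ such that

$$s(\pi x)=\sum_kT_kt_k(x)\quad\text{whenever }Ax=b.\tag{3.3}$$

For a vertex $v$ of $Q$, let $Z(v)$ be the set of bounds that are tight at *every* $x\in F$ with $\pi x=v$. If $s(v)=0$, then $T$ in (3.3) is supported on $Z(v)$. In particular, $Z(v)$ is nonempty.

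**Proposition 3.2** *Let $v$ be a vertex of $Q$.*

*(i) $|Z(v)|\le\vartheta$.*

*(ii) Take a linear objective in $\pi x$ that is minimized over $Q$ only at $v$. A sequence in $F^0$ with $\|x^{i+1}-x^i\|_{x^i}\le\frac12$ needs at least $\sqrt{|Z(v)|}\ln(1/\epsilon)-C$ steps to reach objective error $\epsilon$. Here $C$ depends on the formulation, the objective and $x^0$, but not on $\epsilon$.*

**Proof:** Fix an objective as in (ii). For $k\in Z(v)$, the slack $t_k$ vanishes on the optimal face. By checking the vertices of $F$, we see that $t_k$ is at most a constant times the objective error. Also, $Z(v)$ contains at most one bound of each variable.

Since $F$ is bounded, $\Psi\ge-\sum_{k\in Z(v)}\ln t_k-O(1)$ on $F^0$. Therefore

$$\Phi((1-\epsilon)v+\epsilon z^0)\ge|Z(v)|\ln(1/\epsilon)-O(1).$$

Letting $\epsilon\to0$ in (3.2) proves (i).

In one step, the relative changes in the slacks $t_k$, $k\in Z(v)$, form a vector of norm at most $\frac12$. So $\sum_{k\in Z(v)}\ln t_k$ changes by at most $\sqrt{|Z(v)|}$. To reach error $\epsilon$, this sum must fall by $|Z(v)|\ln(1/\epsilon)-O(1)$. This proves (ii). □

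The sequences in (ii) are short-step sequences in the sense of Nesterov and Todd [12]. They include the iterates of Section 2.2.

## 4 A formulation for convex piecewise-linear functions

### 4.1 The main results

Let $N\ge2$ be a power of two. Call $f:[0,N]\to\mathbb R$ *admissible* if it is convex and piecewise linear, with integer breakpoints and slopes in $\{0,\dots,N\}$. Let $K\le N$ be its number of pieces, and put

$$Q_f=\{(z_1,z_2):0\le z_1\le N,\ f(z_1)\le z_2\le f(N)+1\}.$$

The textbook formulation uses one two-sided variable for the increment along each piece. All of these are tight over the vertex $(0,f(0))$, so its parameter is at least $K$.

**Theorem 4.1** *For every admissible $f$, the polygon $Q_f$ has an explicit formulation with $O(K\log N)$ variables and weight $W\le176\log_2N$. In particular, $\vartheta=O(\log N)$.*

**Theorem 4.2** *There is an absolute constant $c_0>0$ with the following property. For all large $N$ and every admissible $f$ with $K$ pieces, every formulation of $Q_f$ has*

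$$\vartheta\ge c_0\,\frac{\ln K}{\ln\ln N}.$$

Theorem 4.1 is proved in the next two subsections, and Theorem 4.2 in the Appendix. We first give two consequences of Theorem 4.1.

**Corollary 4.1** *For each large $N$ there is an admissible $f$ such that every formulation of $Q_f$ has $p=\Omega(\sqrt{N/\log N})$, while some formulation has $\vartheta=O(\log N)$.*

**Proof:** By [6, Theorem 8 and its proof], some $N/4$ of the points $(i,i^2)$, $1\le i\le N/2$, have a convex hull $H$ with $\operatorname{xc}(H)=\Omega(\sqrt{N/\log N})$. Let $f$ interpolate these points, and extend its first and last pieces to $[0,N]$. Then $f$ is admissible, and $H$ is the intersection of $Q_f$ with a half-plane. So every formulation of $Q_f$ has $2p\ge\operatorname{xc}(H)-1$. □

**Corollary 4.2** *Let $f_1,\dots,f_q$ be admissible, and suppose $By=d$ has a solution in $(0,N)^q$. Then*

$$\min\Big\{\sum_if_i(y_i):By=d,\ y\in[0,N]^q\Big\}$$

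*can be written as a program $(P)$ on which algorithm (2.2), from a $\frac12$-close start, halves $\mu$ every $O(\sqrt{q\log N})$ iterations.*

**Proof:** Use Theorem 4.1 for each $f_i$, add the equations $By=d$, and delete dependent rows. Interior points of $Q_{f_i}$ have strictly feasible lifts, so $F^0$ is nonempty. Lifting an optimal solution gives $w^*\le176q\log_2N$. Apply Theorem 2.2. □

### 4.2 The construction

Define

$$h(\sigma)=\max\{\sigma y-f(y):0\le y\le N\},\qquad\sigma\in\mathbb R.$$

This function is convex and piecewise linear. Its breakpoints are the slopes of $f$, and its slopes are integers in $[0,N]$. For $0\le z_1\le N$,

$$z_2\ge f(z_1)\iff\sigma z_1-z_2\le h(\sigma)\ \text{ for all }\sigma\in[0,N].\tag{4.1}$$

We will certify the right side by a chain of affine functions on successively smaller intervals.

For $I=[\alpha,\beta]$, put

$$\Delta_I=h'(\beta-)-h'(\alpha+),\qquad\omega_I=|I|\Delta_I.$$

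Let $\chi_I$ be the affine function that agrees with $h$ at $\alpha$ and $\beta$. On $I$ we have

$$0\le\chi_I(\sigma)-h(\sigma)\le\Delta_I\min\{\sigma-\alpha,\beta-\sigma\}\le\omega_I/2.\tag{4.2}$$

Build a tree with root $[0,N]$. An interval with $\omega_I=0$ is a leaf, and any other interval has its two halves as children. Each nonleaf has a breakpoint of $h$ in its interior. It therefore has length at least 2, and there are at most $K\log_2N$ nonleaves.

The *rest function* of a node is $\bar g_I=\chi_I-3\omega_I$. If $J$ is a child of $I$, then $\omega_J\le\omega_I/2$. So at either endpoint $\sigma$ of $J$, (4.2) gives

$$r_{J\sigma}:=\bar g_J(\sigma)-\bar g_I(\sigma)=3\omega_I-3\omega_J-(\chi_I(\sigma)-h(\sigma))\ge\omega_I>0.\tag{4.3}$$

For each nonleaf $I$, introduce an affine function $g_I$ whose two coefficients are free variables. For a leaf, fix $g_I=\bar g_I$, which equals $h$ on $I$. The formulation is

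$$\begin{aligned}
&0\le z_1\le N,\qquad z_2\le f(N)+1,\\
&x_\sigma=g_{[0,N]}(\sigma)-\sigma z_1+z_2,\qquad x_\sigma\ge0&&(\sigma=0,N),\\
&x_{J\sigma}=g_J(\sigma)-g_I(\sigma),\qquad0\le x_{J\sigma}\le2r_{J\sigma}.
\end{aligned}\tag{4.4}$$

The last line applies to each child $J$ of each nonleaf $I$, and to both endpoints $\sigma$ of $J$. Its upper bounds put $x_{J\sigma}$ at its midpoint when $g_I$ and $g_J$ are the rest functions.

Every solution of (4.4) has $g_I\le g_J$ on $J$. Following the tree down to a leaf gives $\sigma z_1-z_2\le h(\sigma)$, so $z\in Q_f$ by (4.1). Working upward from the leaves shows that every $g_I$ is bounded, and hence so is $F$.

### 4.3 Lifting a point with small weight

Fix $z\in Q_f$, and put

$$g(\sigma)=\sigma z_1-f(z_1),\qquad\phi=h-g.$$

The function $\phi$ is convex and nonnegative, and $|\phi'|\le N$. It vanishes at some $\sigma_0\in[0,N]$, namely a slope of $f$ at $z_1$.

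We choose the functions $g_J$ from the top down. Let $g^-$ be $g$ if $J$ is the root, and the function chosen at the parent of $J$ otherwise.

- If $g^-\le\bar g_J$ on $J$, then $J$ and all its descendants *rest*: they take their rest functions.
- Otherwise $J$ is *active*, and $g_J$ takes the value $\max\{g^-(\sigma),\,h(\sigma)-4\omega_J\}$ at each endpoint $\sigma$ of $J$.

**Lemma 4.1** *Every active node $J$ has an endpoint $e_J$ with $\phi(e_J)<3\omega_J$. Moreover, either $g_J=g$, or*

$$g_J(e_J)=g(e_J)\quad\text{and}\quad h(\sigma)-g_J(\sigma)\ge3\Delta_J|\sigma-e_J|\ \text{ on }J.\tag{4.5}$$

*In particular, no leaf is active.*

**Proof:** We use induction on depth. Since $J$ is active, it has an endpoint $e_J$ with $h(e_J)-g^-(e_J)<3\omega_J$. We claim that $g^-(e_J)=g(e_J)$.

This is clear if $g^-=g$. Otherwise the parent $I$ satisfies (4.5). Any endpoint of $J$ other than $e_I$ is at distance at least $|J|$ from $e_I$. At such an endpoint, $h-g^-\ge3\Delta_I|J|\ge3\omega_J$. Hence $e_J=e_I$, and the claim follows.

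Thus $\phi(e_J)<3\omega_J$ and $g_J(e_J)=g(e_J)$. If $g_J=g^-$, the remaining assertion is inherited, because $\Delta_J\le\Delta_I$. If not, $h-g_J$ equals $4\omega_J$ at the other endpoint of $J$ and is nonnegative at $e_J$. Then $\chi_J-g_J\ge4\Delta_J|\sigma-e_J|$ on $J$, and (4.2) gives (4.5). □

**Lemma 4.2** *These choices satisfy (4.4), and $x_{J\sigma}$ is at its midpoint unless the parent of $J$ is active.*

**Proof:** At the root, $g_{[0,N]}\ge g$ on $[0,N]$, so $x_0,x_N\ge0$. If the parent $I$ rests, then $x_{J\sigma}=r_{J\sigma}$.

Suppose $I$ is active. Whether $J$ rests or not,

$$g_I(\sigma)\le g_J(\sigma)\le\max\{g_I(\sigma),\bar g_J(\sigma)\}$$

at its endpoints. Also $g_I\ge\chi_I-4\omega_I=\bar g_I-\omega_I$ on $I$. By (4.3),

$$0\le x_{J\sigma}\le r_{J\sigma}+\omega_I\le2r_{J\sigma}.\qquad\square$$

**Lemma 4.3** *At most $43\log_2N$ nodes are active.*

**Proof:** At most $\log_2N$ nonleaves have $\sigma_0$ in their interior.

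Consider an active node $J=[\alpha,\beta]$ with $\alpha\ge\sigma_0$. Since $\phi$ is nondecreasing to the right of $\sigma_0$, Lemma 4.1 gives $\phi(\alpha)<3|J|\Delta_J$. Also $\phi'(\beta-)\ge\Delta_J\ge1$. As $\phi$ is affine on $[\beta-1,\beta]$, this implies $\phi(\beta)\ge1$.

Let $J^+=(\beta,\beta+|J|)$. For noninteger $\sigma\in J^+$ we have $\phi'(\sigma)\ge\Delta_J$, and so

$$1\le\phi(\sigma)\le\phi(\alpha)+2|J|\phi'(\sigma)\le5|J|\phi'(\sigma).$$

A given $\sigma$ lies in $J^+$ for at most one $J$ of each length, and the lengths are powers of two. Summing over the active nodes to the right of $\sigma_0$, we get

$$\sum_{J:\ \sigma\in J^+}\frac1{|J|}\le10\,\frac{\phi'(\sigma)}{\phi(\sigma)}.$$

Integrate over the union of the intervals $J^+$. The left side gives the number of these nodes. On this union $1\le\phi\le2N^2$, so the right side gives at most $10\ln(2N^2)$.

The nodes to the left of $\sigma_0$ are counted symmetrically. Finally, $\log_2N+20\ln(2N^2)\le43\log_2N$. □

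**Proof of Theorem 4.1:** By Section 4.2 and Lemma 4.2, system (4.4) is bounded and projects onto $Q_f$.

To find a strictly feasible point, take the rest functions, $z_1=N/2$, and $z_2$ very large. This satisfies every bound strictly except the upper bound on $z_2$. Mix a small multiple of it with a feasible point that has $z_2<f(N)+1$.

Each active node moves at most four variables $x_{J\sigma}$ from their midpoints. The only other bounded variables are $z_1,z_2,x_0$ and $x_N$. Hence $W\le172\log_2N+4\le176\log_2N$, and Proposition 3.1 bounds $\vartheta$. □

**Remark 4.1** *Theorem 4.1 has no analogue for functions of two variables.* Let $H$ be a $K$-gon from [6], and consider a pyramid over $H$. This is a truncated epigraph of a convex function with $K$ linear pieces. In any formulation, the multipliers (3.3) of the lateral facets are supported on $Z(v)$, where $v$ is the apex. Evaluating at lifts of the base vertices gives a nonnegative factorization of the slack matrix of $H$ with $|Z(v)|$ terms. Yannakakis's theorem [18] says that extension complexity equals the nonnegative rank of the slack matrix. Hence $\vartheta\ge\operatorname{xc}(H)=\Omega(\sqrt{K/\log K})$.

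## 5 The perfect matching polytope

Let $Q_n$ be the convex hull of the perfect matchings of the complete graph on $n$ nodes, with $n$ even. By Edmonds's theorem [4], it is described by the degree equations, nonnegativity, and the inequalities

$$s_U(z):=z(\delta(U))-1\ge0\qquad(|U|\text{ odd}).$$

Here $\delta(U)$ is the set of edges leaving $U$. Rothvoss [13] proved that $\operatorname{xc}(Q_n)=2^{\Omega(n)}$.

The argument of Remark 4.1 bounds $\vartheta$ below by the extension complexity of the cone at a vertex. Such cones are studied by Walter and Weltge [17]. That argument cannot give an exponential bound here, because Ventura and Eisenbrand [15] showed that every such cone of $Q_n$ has a formulation of size $O(n^3)$. We show instead that small descriptions at all the vertices cannot come from one common formulation.

**Theorem 5.1** *For any formulation of $Q_n$, let $\zeta=\max_v|Z(v)|$. Then*

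$$\operatorname{xc}(Q_n)\le n^{12}\zeta^2+n^2.$$

*Consequently $\vartheta\ge\zeta=2^{\Omega(n)}$, with an absolute constant in the exponent.*

By Proposition 3.2(ii), every formulation therefore has an objective on which short-step methods need $2^{\Omega(n)}\ln(1/\epsilon)-C$ iterations. As $C$ depends on the formulation, this describes the rate as $\epsilon\to0$.

Call a perfect matching *tight* for $U$ if exactly one of its edges leaves $U$. We need the following expansion property, whose proof is in the Appendix.

**Lemma 5.1** *Let $m$ be odd, $1\le m<n$, and let $\mathcal I$ consist of a fraction $\eta$ of all $m$-sets of nodes. Then a fraction at least $\sqrt\eta/n^5$ of all perfect matchings are tight for some member of $\mathcal I$.*

**Proof of Theorem 5.1:** For each odd set $U$, fix multipliers $T_{Uk}$ representing $s_U$ as in (3.3). Fix an odd size $m$. Let $\eta_k$ be the fraction of $m$-sets $U$ with $T_{Uk}>0$.

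If a matching $v$ is tight for one of these sets, then $k\in Z(v)$. By Lemma 5.1, a uniformly random matching has $k\in Z(v)$ with probability at least $\sqrt{\eta_k}/n^5$. Summing over $k$ gives

$$\sum_k\sqrt{\eta_k}\le D:=n^5\zeta.$$

Call $k$ *popular* if $\sqrt{\eta_k}>1/(2D)$. There are at most $2D^2$ popular bounds, and the others satisfy $\sum\eta_k\le\frac12$. So for at least half of the $m$-sets $U$, the vector $T_U$ is supported on popular bounds. Evaluate (3.3) at one lift of each matching. This shows that the corresponding rows of the slack matrix have nonnegative rank at most $2D^2$.

The same bound holds for the image of this family of $m$-sets under any permutation of the nodes. A given $m$-set is missed by $n$ independent random images with probability at most $2^{-n}$. Since $\binom nm<2^n$, some $n$ images cover all the $m$-sets.

There are $n/2$ odd sizes and fewer than $n^2$ nonnegativity constraints. Thus the whole slack matrix has nonnegative rank at most $n^2D^2+n^2$. Yannakakis's theorem [18] gives the stated inequality. Rothvoss's theorem and Proposition 3.2(i) give the rest. □

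## 6 Concluding Remarks

### 6.1 Size and barrier parameter

The number of bounded variables in a formulation bounds its parameter, but the best possible values of the two can be exponentially far apart. Two-sided bounds are what produce this gap in our construction. A one-sided variable always has weight 1, while a two-sided variable can have weight 0 over most of $Q$. The upper bounds $2r_{J\sigma}$ in (4.4) are not needed to describe $Q_f$. Their role is to place the midpoints correctly.

Our upper bounds count iterations from a well-centered point. They do not include the cost of finding that point or of solving the larger Newton systems. We have not tried to optimize the constants.

### 6.2 Open questions

For functions with $N^{\Omega(1)}$ pieces, Theorems 4.1 and 4.2 leave a gap of a factor $\log\log N$, which we have not closed. A tree with a larger branching factor may reduce the parameter, but proving this seems to need a finer estimate than Proposition 3.1.

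It is also natural to ask whether some family of 0/1 polytopes has polynomial parameter and superpolynomial extension complexity. Theorem 5.1 rules out perfect matchings. Its proof uses only symmetry and the expansion property of Lemma 5.1, which suggests looking at polytopes where that property fails.

## A Appendix

### A.1 Proof of Theorem 4.2

A *sunflower* is a family of sets whose pairwise intersections all equal one set, called the core. The lemma of Erdős and Rado [5] states that any family of more than $m!\,r^m$ distinct sets of size $m$ contains a sunflower with more than $r$ members. We associate a small set of bounds with each piece of $f$, and show that these sets contain no large sunflower.

Take $N$ large. We have $\vartheta\ge1$ by Proposition 3.2(i). We may assume $\vartheta\le\ln N$, since $K\le N$.

Let $s_i(z)$ be the vertical distance from $z$ down to the line containing the $i$th piece, and let $z^i$ be the midpoint of that piece. Then $0\le s_i\le3N^2$ on $Q_f$ and $s_i(z^i)=0$. By integrality, $s_i(z^j)\ge\frac12$ for $j\ne i$.

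Let $x^0$ minimize $\Psi$ on $F^0$, and put $z^0=\pi x^0$. Scale the slacks so that $t_k(x^0)=1$ for all $k$. Set

$$\epsilon=N^{-20},\qquad x^i=\hat x((1-\epsilon)z^i+\epsilon z^0),\qquad R=40\vartheta\ln N.$$

**Small sets of nearly tight bounds.** The function $2\Psi+\sum_k\ln t_k$ is convex, by the description of $\psi_j''$ in Section 2.1. Its gradient inequality at $x^0$, together with (3.2), gives

$$\sum_k\big(t_k(x^i)-1-\ln t_k(x^i)\big)\le2(\Psi(x^i)-\Psi(x^0))\le R.\tag{A.1}$$

Let $Z_i=\{k:t_k(x^i)\le N^{-10}\}$. Each member contributes at least $8\ln N$ to (A.1), so $|Z_i|\le5\vartheta$.

Also, $t-1-\ln t\ge(t-1)^2/(2+2|t-1|)$. Thus the norm $\nu$ of the vector $(t_k(x^i)-1)_k$ satisfies $\nu^2\le2R(1+\nu)$, and so

$$\|(t_k(x^i)-1)_k\|\le3R,\qquad t_k(x^i)\le4R.\tag{A.2}$$

**The sets are distinct.** Write $s_i(\pi x)=\sum_kT_{ik}t_k(x)$ as in (3.3). Evaluating at $x^0$ and at $x^i$ gives

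$$\sum_kT_{ik}\le3N^2,\qquad\sum_{k\notin Z_i}T_{ik}\le N^{10}\cdot3N^2\epsilon=3N^{-8}.$$

By (A.2), for every $j$,

$$\sum_{k\notin Z_i}T_{ik}t_k(x^j)\le12RN^{-8}\le N^{-7}.\tag{A.3}$$

The bounds in $Z_j$ also contribute at most $N^{-7}$ to $s_i(\pi x^j)$. For $j\ne i$ we have $s_i(\pi x^j)\ge(1-\epsilon)/2$, so the bounds in $Z_i\setminus Z_j$ contribute at least $\frac14$. Hence

$$\sum_{k\in Z_i\setminus Z_j}T_{ik}\ge\frac1{16R}\ge\frac1N.\tag{A.4}$$

In particular, the sets $Z_i$ are distinct.

**Sunflowers are small.** Suppose $r\ge2$ of these sets form a sunflower with core $Z$. For its members, put $\tau_i=\sum_{k\in Z_i\setminus Z}T_{ik}$. By (A.4), $\tau_i\ge1/N$. Define an $r\times r$ matrix by

$$M_{ij}=1-\frac1{\tau_i}\Big(s_i(\pi x^j)-\sum_{k\in Z}T_{ik}t_k(x^j)\Big).$$

Each row is a linear combination of the functions $1$, $z_1$, $z_2$ and $t_k$ ($k\in Z$), evaluated at the points $x^j$. So $\operatorname{rank}M\le5\vartheta+3$.

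By (A.3), $M_{ij}$ is within $N^{-6}$ of

$$\sum_{k\in Z_i\setminus Z}\frac{T_{ik}}{\tau_i}\,(1-t_k(x^j)).$$

This is a convex combination, so $M_{ii}\ge\frac12$. The sets $Z_i\setminus Z$ are disjoint, so by (A.2) every column of $M$ has norm at most $3R+\sqrt r\,N^{-6}\le4R$. The standard inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\sum_{ij}M_{ij}^2$ now yields

$$r\le64(5\vartheta+3)R^2\le(\ln N)^6.$$

Apply the Erdős–Rado lemma to the sets of each size. This gives

$$K\le\sum_{0\le m\le5\vartheta}m!\,(\ln N)^{6m}\le(\ln N)^{O(\vartheta)}.$$

Taking logarithms proves the theorem. □

### A.2 Proof of Lemma 5.1

We may assume that $\mathcal I$ is nonempty. Put $G=m!\,(n-m)!$. Let $a_U$ be the number of perfect matchings tight for $U$, and let $a_{UU'}$ be the number tight for both $U$ and $U'$. Choosing the edge that leaves $U$ and matching the remaining nodes gives

$$a_U=m!!\,(n-m)!!\ge\sqrt G.$$

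Two $m$-sets $U,U'$ divide the nodes into four cells, of sizes $n_1,\dots,n_4$. A matching tight for both has one edge leaving $U$ and one leaving $U'$, possibly the same edge. All its other edges lie within cells. A set of at most $n_i$ nodes has at most $\sqrt{n_i!}$ perfect matchings. Hence

$$a_{UU'}\le n^4\sqrt{n_1!\,n_2!\,n_3!\,n_4!}.$$

For fixed $U$, the cell sizes are determined by $|U\cap U'|$, which takes at most $n$ values. Each value arises from $G/(n_1!n_2!n_3!n_4!)$ sets $U'$. Therefore $\sum_{U'}a_{UU'}^2\le n^9G$. By the Cauchy–Schwarz inequality,

$$\sum_{U,U'\in\mathcal I}a_{UU'}\le|\mathcal I|^{3/2}\sqrt{n^9G}.$$

Let $V$ be the set of matchings tight for some member of $\mathcal I$. Apply the Cauchy–Schwarz inequality again, this time to the number of members for which each matching is tight:

$$|V|\ge\frac{\big(\sum_{U\in\mathcal I}a_U\big)^2}{\sum_{U,U'\in\mathcal I}a_{UU'}}\ge\frac{\sqrt{|\mathcal I|\,G}}{n^{9/2}}=\frac{\sqrt{\eta\,n!}}{n^{9/2}}.$$

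There are at most $\sqrt{n!}$ perfect matchings in all, and the lemma follows. □
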